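# Spatial adaptation under a misspecified noise level: the exact range of the propagation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise adaptive regression by Lepski's method when the critical values are calibrated by propagation conditions under a wrong noise model. The oracle inequality of Serdyukova (2012) admits Gaussian errors whose variances are known up to a relative error $\delta$ of order $(\log n)^{-1}$. We show that the same procedure admits every fixed $\delta<1$, and that the conclusion fails at $\delta=1$. More generally, a calibration with loss power $2r$ controls the loss of power $q<2r$ exactly when the variance is underestimated by a factor less than $2r/q$. Beyond this ratio, every estimator with the same accuracy in the nominal model breaks down. The errors may be dependent and non-Gaussian, and the procedure attains the optimal adaptive rate. We add one nondegeneracy condition on the weights, which holds for the usual kernels and designs and cannot be omitted.

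## 1 Introduction

Suppose that
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$
is observed at fixed points $X_i\in\mathbb R^d$, and that $f(x)$ is to be estimated at a given $x$. The law of $\xi$ is unknown, and the statistician works with $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$. Fitting a linear model with $p$ parameters on $K$ nested windows gives estimators $\tilde\theta_1,\dots,\tilde\theta_K$; typically $K\asymp\log n$. The fitted local likelihood (FLL) version [5] of Lepski's rule [8] selects one of them, $\hat\theta$. Its critical values $\mathfrak z_k$ are tuned, usually by simulation, so that the loss caused by early stopping has a small moment of order $2r$ under $\mathcal N(0,\Sigma)$. These are the propagation conditions of Spokoiny and Vial [12]. We ask how wrong $\Sigma$ may be.

Serdyukova [10, Theorem 3.3] treated independent Gaussian errors with $|\operatorname{Var}\xi_i/\sigma_i^2-1|\le\delta<1$. In the notation of Section 2, she proved for the largest scale $k$ with modeling bias at most $\Delta$ that
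$$\mathbb E\|\tilde\theta_k-\hat\theta\|_k^r\le \mathfrak z_k^{r/2}+\sqrt{\alpha C(p,r)}\Big(\frac{1+\delta}{(1-\delta)^3}\Big)^{pk/4}\exp\Big\{\frac{\varphi(\delta)\Delta}{2(1-\delta)}\Big\},\tag{1.1}$$
where $\varphi(\delta)\ge1$. For $k\asymp\log n$, this remainder is bounded only if $\delta=O(1/\log n)$ and $\Delta=O(1)$. A special case of our Theorem 3.3 is
$$\mathbb E\|\tilde\theta_k-\hat\theta\|_k^r\le \mathfrak z_k^{r/2}+C(1+\Delta)^{C}\,u_0^{-r(K-k)/2}\exp\Big\{\frac{\Delta}{2(1-\delta)}\Big\},\tag{1.2}$$
where $u_0>1$ is the growth rate of the windows and $C$ does not depend on $n$, $k$ or $K$. Thus any fixed $\delta<1$ is allowed. Moreover, $\Delta$ may grow linearly in $K-k$, which removes an extra logarithmic factor from the rate obtained in [10]. The range of $\delta$ and the coefficient of $\Delta$ in (1.2) are both exact.

It is classical that Lepski's method works with explicit thresholds that are large enough for the true noise. The difficulty here is that the thresholds are known only to satisfy a moment constraint under the wrong law. In [10, 12] this constraint is transferred by a change of measure in dimension $pk$. We use it instead to bound every critical value from below, and then treat each test in dimension $p$. The closest earlier result is the lower bound of [12, Theorem 3.2]; see Remark 3.2.

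Reiß, Rozenholc and Cuenod [9] pointed out the logarithmic loss in the analysis of [12], and avoided it by modifying the tests and the calibration. For independent errors, unknown heteroscedasticity can be handled by other procedures that learn the noise from the data, as in Chichignoud and Lederer [2] or the bootstrap method of Spokoiny and Willrich [13]. Lacour and Massart [7] found a phase transition in the penalty constant of the Goldenshluger–Lepski method for density estimation under $L_2$ loss. These works do not determine the tolerance of a propagation calibration to a wrong covariance.

## 2 Estimation procedure

### 2.1 Local parametric fits

Let $\Psi_i=\Psi(X_i-x)\in\mathbb R^p$ be vectors of basis functions, and let $\boldsymbol\Psi$ be the matrix with these columns. Scale $k$ is given by weights $w_{k,i}\in[0,1]$, and its *window* is $\{i:w_{k,i}>0\}$. With $\mathcal W_k=\operatorname{diag}(w_{k,i})$ and $\boldsymbol f=(f(X_i))_{i\le n}$, put
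$$B_k=\boldsymbol\Psi\mathcal W_k\Sigma^{-1}\boldsymbol\Psi^\top,\qquad D_k=B_k^{-1}\boldsymbol\Psi\mathcal W_k\Sigma^{-1},\qquad \tilde\theta_k=D_kY,\qquad\theta_k^*=D_k\boldsymbol f,$$
and $\|v\|_k^2=v^\top B_kv$. Throughout we assume:

**(H1)** *$B_1\succ0$, the weights $w_{k,i}$ are nondecreasing in $k$, and $B_k\succeq u_0B_{k-1}$ for some $u_0>1$ and all $k=2,\dots,K$.*

The symbols $\mathbb P_0,\mathbb E_0,\operatorname{Var}_0$ refer to $Y\sim\mathcal N(0,\Sigma)$. Since $w_{k,i}^2\le w_{k,i}$, we have $\operatorname{Var}_0\tilde\theta_k\preceq B_k^{-1}$. For *indicator weights*, meaning $w_{k,i}\in\{0,1\}$, we have $\operatorname{Cov}_0(\tilde\theta_l,\tilde\theta_m)=B_m^{-1}$ whenever $l\le m$.

### 2.2 Selection of the scale

For $l<m$ let $T_{lm}=\|\tilde\theta_l-\tilde\theta_m\|_l^2$. Given $\mathfrak z_1,\dots,\mathfrak z_{K-1}\ge0$, define
$$\hat k=\max\{k\le K:\ T_{lm}\le\mathfrak z_l\ \text{ for all }l<m\le k\},\qquad \hat\theta=\tilde\theta_{\hat k},\qquad\hat\theta_k=\tilde\theta_{\min(k,\hat k)}.$$
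We set $\mathfrak z_K=0$. For $r>0$ and $\alpha\in(0,1]$, the *propagation conditions* are
$$\mathbb E_0\|\tilde\theta_k-\hat\theta_k\|_k^{2r}\le\alpha C(p,r),\qquad k=2,\dots,K,\tag{PC}$$
where $C(p,r)=\mathbb E(\chi_p^2)^r$. This is the procedure of [10], unchanged. Our risk bounds use only the condition with $k=K$.

## 3 Theoretical study

We make two further assumptions.

**(H2)** *There is $\nu\in(0,1]$ with $\operatorname{Var}_0\tilde\theta_k\succeq\nu B_k^{-1}$ for all $k$.*

**(H3)** *There is $\kappa>0$ with $\mathbb E\exp(v^\top\xi)\le\exp(\kappa\,v^\top\Sigma v/2)$ for all $v\in\mathbb R^n$.*

**Remark 3.1.** Assumption (H3) covers $\xi\sim\mathcal N(0,\Sigma_0)$ for any $\Sigma_0\preceq\kappa\Sigma$, possibly singular or nondiagonal. The noise in [10] satisfies it with $\kappa=1+\delta$. The procedure does not use $\kappa$. Assumption (H2) is the only one not needed for (1.1). It holds with $\nu=1$ for indicator weights, and it follows from the standard design conditions for general kernels (Section 3.6). Proposition 3.7 shows that it cannot be dropped.

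Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p,r,\kappa,u_0,\nu$ and the loss power $q$. For $m\le k$ and $l<m$ define
$$\Lambda_{mk}=\max_{v\ne0}\frac{\|v\|_k^2}{\|v\|_m^2},\qquad \rho_m=\sqrt{2r\log\Lambda_{mK}},\qquad\tau_{lm}=\|B_l^{1/2}(D_l-D_m)\Sigma^{1/2}\|_{\rm op}.$$
By (H1),
$$\Lambda_{m-1,k}\ge u_0\Lambda_{mk},\qquad\Lambda_{mK}\ge u_0^{K-k}\Lambda_{mk},\qquad\rho_m^2\ge2r(K-m)\log u_0.\tag{3.1}$$
The norm of $B_l^{1/2}D_l\Sigma^{1/2}$ lies in $[\sqrt\nu,1]$, and that of $B_l^{1/2}D_m\Sigma^{1/2}$ is at most $u_0^{-(m-l)/2}$. Hence
$$\sqrt\nu-u_0^{-(m-l)/2}\le\tau_{lm}\le2.\tag{3.2}$$
For indicator weights, $\tau_{lm}^2=1-\Lambda_{lm}^{-1}$.

### 3.1 Lower bound for the critical values

**Proposition 3.1 (Size of the critical values).** *Assume (H1) and (H2).*

*(a) If (PC) holds, then for all $l\le m<K$,*
$$\mathfrak z_l\ge\tau_{l,m+1}^2\{\rho_m^2-2\log(1+\rho_m)-C\},\qquad\mathfrak z_l\ge c(K-l)-C.\tag{3.3}$$

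*(b) For indicator weights, there is $A=A(p,r,u_0,\alpha)$ such that*
$$\mathfrak z_l=\rho_l^2+A\log(2+\rho_l)\tag{3.4}$$
*satisfies (PC). If also $B_k\preceq uB_{k-1}$ for all $k$, then every sequence satisfying (PC) has $\mathfrak z_l\ge\rho_l^2-A'\log(2+\rho_l)$, with $A'=A'(p,r,u_0,u)$.*

The proof is in Section 4.1.

**Remark 3.2.** For $p=1$, an upper bound like (3.4) is in [12, Theorem 3.1]. The lower bound of [12, Theorem 3.2] requires all earlier critical values to be infinite, and its leading constant is smaller than that of the upper bound; see [12, Remark 3.2]. Part (a) needs no such restriction, and part (b) closes the gap for indicator weights.

### 3.2 Risk of stopping early: the propagation property

We measure the modeling bias up to scale $k$ by
$$\Delta^\circ(k)=\max_{l<m\le k}\ \|\theta_l^*-\theta_m^*\|_l^2/\tau_{lm}^2,$$
with $0/0=0$ and $\Delta^\circ(1)=0$. The quantity used in [10] is $\Delta(k)=\mathbf b_k^\top\boldsymbol\Sigma_k^{-1}\mathbf b_k$. Here $\mathbf b_k=(\theta_l^*-\theta)_{l\le k}$, and $\boldsymbol\Sigma_k=\operatorname{Var}_0(\tilde\theta_l)_{l\le k}$ is assumed invertible. For every $\theta$,
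$$\Delta^\circ(k)\le\Delta(k)\le\sum_{i:\,w_{k,i}>0}\frac{(f(X_i)-\Psi_i^\top\theta)^2}{\sigma_i^2}.\tag{3.5}$$

To see this, let $g$ have entries $(f(X_i)-\Psi_i^\top\theta)/\sigma_i$ on window $k$ and zero elsewhere. It solves the equations $D_l\Sigma^{1/2}g=\theta_l^*-\theta$, $l\le k$. Any solution has squared norm at least $\Delta^\circ(k)$, and the least squared norm of a solution is $\Delta(k)$. The inequality between the outer terms of (3.5) needs no invertibility.

**Theorem 3.2 (Propagation property).** *Assume (H1)–(H3) and (PC). Let $q>0$ and $\omega=p+q+2+1/\kappa$. For every $k\le K$ and $\Delta\ge\Delta^\circ(k)$,*
$$\mathbb E\|\tilde\theta_k-\hat\theta_k\|_k^q\le C\sum_{m<k}\Lambda_{mk}^{q/2}\,(1+\rho_m+\sqrt\Delta)^\omega\exp\Big\{-\frac{(\rho_m-\sqrt\Delta)_+^2}{2\kappa}\Big\}.\tag{3.6}$$

The proof is in Section 4.2.

### 3.3 Risk of the adaptive estimator: the oracle result

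**Theorem 3.3.** *Assume (H1)–(H3) and (PC), and let $0<q<2r/\kappa$. For every $k\le K$ and $\Delta\ge\Delta^\circ(k)$,*
$$\mathbb E\|\tilde\theta_k-\hat\theta\|_k^q\le\mathfrak z_k^{q/2}+C(1+\Delta)^{1+\omega/2}\,u_0^{-q(K-k)/2}\exp\Big\{\frac{q\Delta}{2(2r-\kappa q)}\Big\}.\tag{3.7}$$

**Remark 3.3.** Taking $q=r$ and $\kappa=1+\delta$ gives (1.2), by (3.5). The remainder in (3.7) stays bounded whenever $\Delta\le c_1(K-k)$ with a fixed $c_1<(2r-\kappa q)\log u_0$. The constants are not optimized, so (1.1) may be numerically smaller when $k\delta$ is small.

**Remark 3.4.** The change of measure behind (1.1) cannot reach a fixed $\delta$. For $\boldsymbol f=0$ and $\Sigma_0=(1+\delta)\Sigma$, the likelihood ratio of $(\tilde\theta_1,\dots,\tilde\theta_k)$ has second moment exactly $(1-\delta^2)^{-pk/2}$. This is bounded only for $\delta=O(k^{-1/2})$.

*Proof of Theorem 3.3.* As in [10], on $\{\hat k>k\}$ we have $\|\tilde\theta_k-\hat\theta\|_k^2=T_{k\hat k}\le\mathfrak z_k$, and otherwise $\hat\theta=\hat\theta_k$. It remains to bound (3.6).

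Put $\lambda=q/(2r)$, $b=\sqrt\Delta$ and $\rho_*=b/(1-\lambda\kappa)$. By (3.1), $\Lambda_{mk}^{q/2}\le u_0^{-q(K-k)/2}e^{\lambda\rho_m^2/2}$. For $\rho\ge b$,
$$\lambda\rho^2-\frac{(\rho-b)_+^2}{\kappa}=\frac{\lambda\Delta}{1-\lambda\kappa}-\frac{1-\lambda\kappa}{\kappa}(\rho-\rho_*)^2.$$
For $\rho<b$, the left side is also at most $\lambda\Delta/(1-\lambda\kappa)$.

Take the factor $u_0^{-q(K-k)/2}\exp\{\lambda\Delta/(2(1-\lambda\kappa))\}$ out of the sum. By (3.1), at most $C\Delta$ indices have $\rho_m\le2\rho_*$, and each contributes at most $C(1+b)^\omega$. The others contribute at most $\sum_m(1+2\rho_m)^\omega e^{-c\rho_m^2}\le C$. Finally, $\lambda/(1-\lambda\kappa)=q/(2r-\kappa q)$. ∎

### 3.4 Sharpness

The next result applies to arbitrary estimators. Its proof is a two-point argument in the manner of Lepski [8] and Brown and Low [1], in which the two hypotheses also differ in covariance.

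**Theorem 3.4.** *Assume (H1) with indicator weights. Let $\kappa\ge1$, $q,\varepsilon,R>0$ and $l<k\le K$. Suppose that an estimator $\check\theta$ satisfies*
$$\mathbb E\|\tilde\theta_l-\check\theta\|_l^q\le R^q\tag{3.8}$$
*whenever $\xi\sim\mathcal N(0,\Sigma)$ and, for some $\theta$, $f(X_i)=\Psi_i^\top\theta$ on window $l$. Then for every $\Delta\ge0$ there are $\boldsymbol f$ with $\sum_if(X_i)^2/\sigma_i^2\le\Delta$ and $\Sigma_0$ with $\Sigma\preceq\Sigma_0\preceq\kappa\Sigma$ such that, under $\mathcal N(\boldsymbol f,\Sigma_0)$,*
$$\mathbb E\|\tilde\theta_k-\check\theta\|_k^q\ge\frac{c_0}{\sqrt\kappa}\,\Lambda_{lk}^{q/2}\exp\Big\{-\frac{((a-\sqrt\Delta)_++M)^2}{2\kappa}\Big\},\qquad a=\frac{(1+\varepsilon)R+2M+1}{1-\Lambda_{lk}^{-1}}.$$
*The constants $c_0,M>0$ depend only on $q$ and $\varepsilon$. The matrix $\Sigma_0$ can be taken diagonal if $\sqrt\kappa$ is replaced by $\kappa^{N_l/2}$, where $N_l$ is the size of window $l$.*

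For $q<2r$, the FLL estimator with critical values (3.4) satisfies (3.8) with $R=(1+o(1))\rho_l$ as $\rho_l\to\infty$. This follows from Theorem 3.3 with $\kappa=1$ and $\Delta=0$. No estimator of this nominal accuracy is more robust to first order in the exponent.

**Corollary 3.5.** *In Theorem 3.4, fix $q,r,\kappa$, let $\Lambda_{lk}\to\infty$ and suppose $R\le(1+o(1))\rho_l$. Then the supremum over the stated $\boldsymbol f$ and $\Sigma_0$ satisfies*
$$\sup\mathbb E\|\tilde\theta_k-\check\theta\|_k^q\ge\Lambda_{lk}^{q/2}\exp\Big\{-\frac{(\rho_l-\sqrt\Delta)_+^2}{2\kappa}-o(\rho_l^2)\Big\}.$$

*Proof.* For each fixed $\varepsilon$, eventually $(a-\sqrt\Delta)_++M\le(\rho_l-\sqrt\Delta)_++3\varepsilon\rho_l$. Let $\varepsilon\to0$. ∎

**Remark 3.5.** This matches the exponent of the $l$-th term in (3.6). Two cases with $k=K$ deserve mention.

1. If $\kappa q>2r$, take $l=1$ and $\Delta=0$. The worst risk at $\boldsymbol f=0$ is at least $\Lambda_{1K}^{q/2-r/\kappa-o(1)}$, typically a power of $n$. Theorem 3.2 bounds the FLL risk by $\Lambda_{1K}^{q/2-r/\kappa+o(1)}$. Independent errors suffice for the lower bound when $N_1=o(\log\Lambda_{1K})$.
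2. If $\kappa q<2r$ and $B_k\preceq uB_{k-1}$ for all $k$, let $\Delta\to\infty$, with $K$ large enough that $\rho_l\sim\rho_*$ for some $l$. The lower bound becomes $\exp\{(1-o(1))q\Delta/(2(2r-\kappa q))\}$. Thus the coefficient of $\Delta$ in (3.7) is exact.

The boundary $\kappa q=2r$ needs a finer argument. There (3.6) gives a bound polynomial in $\rho_1$ when $\Delta=0$, and polynomial growth does occur.

**Proposition 3.6 (Critical ratio).** *Let $p=1$, $\Psi_i=1$, $\Sigma=I$, with indicator windows of sizes $N_l=2^{l-1}N_1$. Let $0<q<2r$. For all large $K$ there are critical values satisfying (PC) such that, for $\boldsymbol f=0$, $\xi\sim\mathcal N(0,\kappa I)$ and every $\kappa\ge2r/q$,*
$$\mathbb E\|\tilde\theta_K-\hat\theta\|_K^q\ge c\,K^{(2r-q)/(4r)},\qquad c=c(q,r,\alpha)>0.$$

In particular, for $q=r$ and $\delta=1$ the risk can grow at least like $K^{1/4}$.

**Proposition 3.7 (Role of (H2)).** *Fix $q,r>0$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. There are problems with $p=1$, $\Sigma=I$, nested weights, $B_k=2^k$, $\boldsymbol\Sigma_K\succ0$ and critical values satisfying (PC), in which $\mathbb E\|\tilde\theta_K-\hat\theta\|_K^q$ is arbitrarily large for $\boldsymbol f=0$ and $\xi\sim\mathcal N(0,(1-\delta)I)$.*

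Hence, under the assumptions of (1.1) alone, no bound uniform in $K$ exists for any fixed $\delta>0$. Theorem 3.4 and both propositions are proved in Section 4.3.

### 3.5 Errors with finitely many moments

For independent errors and small leverages, the critical ratio is governed by the variances alone.

**Proposition 3.8.** *Assume (H1) with indicator weights, and (PC). Let the $\xi_i$ be independent and centered, with $\mathbb E\xi_i^2\le\kappa_0\sigma_i^2$ and $\mathbb E|\xi_i/\sigma_i|^\gamma\le\mu$ for some $\gamma>\max(2,q)$. Put $\eta=\max_{k,i}w_{k,i}\sigma_i^{-2}\Psi_i^\top B_k^{-1}\Psi_i$. For any $\kappa>\kappa_0$, Theorems 3.2 and 3.3 hold without (H3) after adding*
$$C\,\eta^{\gamma/2-1}K\,\Lambda_{1k}^{q/2}(1+\rho_1+\sqrt\Delta)^q$$
*to their right-hand sides. The constants now also depend on $\kappa_0,\gamma,\mu$.*

The proof is in Section 4.2. If $\eta\le n^{-a_1}$, $\Lambda_{1K}\le n^{a_2}$ and $\Delta=O(\log n)$, with $a_1,a_2>0$, the added term tends to zero for $\gamma>2+qa_2/a_1$.

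### 3.6 Rates of convergence

Let $\Psi$ list the monomials in $d$ variables up to a fixed degree, starting with $1$, and let $\hat f(x)$ be the first coordinate of $\hat\theta$. Take geometric bandwidths $h_1<\dots<h_K$ with a fixed ratio, $h_K\asymp1$ and $nh_1^d=n^{o(1)}$. We use the usual conditions for local polynomials; compare [14, Section 1.6].

**(H4)** *For positive constants independent of $n$, and all $k,i$: $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$; window $k$ has at most $a_0nh_k^d$ points, all within distance $h_k$ of $x$; and*
$$\sum_iw_{k,i}\Psi\Big(\frac{X_i-x}{h_k}\Big)\Psi\Big(\frac{X_i-x}{h_k}\Big)^{\!\top}\succeq\lambda_0nh_k^dI_p.$$

This implies (H2). Indeed, for $v\ne0$ put $y_i=v^\top\Psi((X_i-x)/h_k)/\sigma_i$. With sums over window $k$, the Cauchy–Schwarz inequality gives
$$\frac{\sum w_{k,i}^2y_i^2}{\sum w_{k,i}y_i^2}\ge\frac{\sum w_{k,i}y_i^2}{\sum y_i^2}\ge\frac{\lambda_0\sigma_{\min}^2}{pa_0\sigma_{\max}^2}=:\nu,$$
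that is, $B_k(\operatorname{Var}_0\tilde\theta_k)B_k\succeq\nu B_k$.

**Proposition 3.9.** *Assume (H1), (H3), (H4), (PC), $\max_k\mathfrak z_k=O(\log n)$ and $0<q<2r/\kappa$. Fix $\beta,L>0$. Uniformly over all $f$ such that, for some $\theta$, $|f(t)-\Psi(t-x)^\top\theta|\le L\|t-x\|^\beta$ whenever $\|t-x\|\le h_K$,*
$$\mathbb E|\hat f(x)-f(x)|^q=O\big((\log n/n)^{q\beta/(2\beta+d)}\big).$$

**Remark 3.6.** This is the optimal adaptive rate over Hölder classes [1, 8]. The nonparametric bound in [10], for $d=1$, $q=r$ and $\delta=O(1/\log n)$, has $(\log n)^{1+1/(2\beta)}$ in place of $\log n$. Critical values of order $\log n$ satisfying (PC) exist by [10, Proposition 3.1].

*Proof.* Constants here may depend on all fixed parameters. The sum in (3.5) is at most $C_1nh_k^{2\beta+d}$. For $\varepsilon\in(0,1]$, take the largest $k$ with $C_1nh_k^{2\beta+d}\le\varepsilon\log n$. For large $n$ it exists, $h_k\asymp(\log n/n)^{1/(2\beta+d)}$, and $K-k\ge c\log n$ with $c$ independent of $\varepsilon$. For small $\varepsilon$, the remainder in (3.7) with $\Delta=\varepsilon\log n$ therefore tends to zero.

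Since $\|B_k^{1/2}D_k\Sigma^{1/2}\|_{\rm op}\le1$, we have $\|\theta_k^*-\theta\|_k^2\le\varepsilon\log n$, and (H3) gives $\mathbb E\|D_k\xi\|_k^q\le C$. Hence $\mathbb E\|\hat\theta-\theta\|_k^q=O((\log n)^{q/2})$. Finally, (H4) yields $|\hat f(x)-f(x)|^2\le\sigma_{\max}^2\|\hat\theta-\theta\|_k^2/(\lambda_0nh_k^d)$. ∎

## 4 Appendix

Below, $Z$ denotes a standard normal variable.

### 4.1 Stopping probabilities and critical values

We use the Khatri–Šidák inequality [6, 11]: for a centered Gaussian vector $Y$, a closed convex symmetric set $S$, a linear form $\ell$ and $t\ge0$,
$$\mathbb P(Y\in S,\ |\ell(Y)|\le t)\ge\mathbb P(Y\in S)\,\mathbb P(|\ell(Y)|\le t).$$
Equivalently, the complements of these two events are nonnegatively correlated.

**Lemma 4.1.** *Assume (H1) and (H2). Let $s>0$, $\varepsilon=(1-u_0^{-s})/2$ and $\mathcal M=\{m:\nu\Lambda_{mK}\ge4\}$. For arbitrary critical values,*
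$$\sum_{m\in\mathcal M}\Lambda_{mK}^s\,\mathbb P_0(\hat k\le m)\le(4/\nu)^s\varepsilon^{-2s-1}\,\mathbb E_0\|\tilde\theta_K-\hat\theta\|_K^{2s}.$$

*Proof.* Write $\Lambda_m=\Lambda_{mK}$ and $\pi_m=\mathbb P_0(\hat k\le m)$, with $\pi_0=0$. For $m\in\mathcal M$, let $e$ be a unit eigenvector of $B_K^{1/2}B_m^{-1}B_K^{1/2}$ for its largest eigenvalue $\Lambda_m$. The linear form $\ell_m=e^\top B_K^{1/2}(\tilde\theta_m-\tilde\theta_K)$ has standard deviation at least $\sqrt{\nu\Lambda_m}-1\ge\sqrt{\nu\Lambda_m}/2$. Thus the event
$$F_m=\{|\ell_m|>\varepsilon\sqrt{\nu\Lambda_m}/2\}$$
has probability at least $1-\varepsilon$.

The set $\{\hat k>m\}=\{T_{lj}\le\mathfrak z_l\text{ for all }l<j\le m+1\}$ is closed, convex and symmetric in $Y$. Hence $\mathbb P_0(\{\hat k\le m\}\cap F_m)\ge(1-\varepsilon)\pi_m$, and so
$$\mathbb P_0(\{\hat k=m\}\cap F_m)\ge(1-\varepsilon)\pi_m-\pi_{m-1}.$$
On this event $\|\tilde\theta_K-\hat\theta\|_K^2\ge\ell_m^2\ge\varepsilon^2\nu\Lambda_m/4$. Therefore
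$$\mathbb E_0\|\tilde\theta_K-\hat\theta\|_K^{2s}\ge(\varepsilon^2\nu/4)^s\sum_{m\in\mathcal M}\Lambda_m^s\{(1-\varepsilon)\pi_m-\pi_{m-1}\}.$$
By (3.1), $\mathcal M$ is an initial segment and $\Lambda_m^s\le u_0^{-s}\Lambda_{m-1}^s$. The last sum is thus at least $(1-\varepsilon-u_0^{-s})\sum_{\mathcal M}\Lambda_m^s\pi_m=\varepsilon\sum_{\mathcal M}\Lambda_m^s\pi_m$. ∎

*Proof of Proposition 3.1.* (a) Lemma 4.1 with $s=r$ and (PC) give $\pi_m\le C\Lambda_{mK}^{-r}=Ce^{-\rho_m^2/2}$ for $m\in\mathcal M$. For the other $m$ this is trivial. Suppose $\tau_{l,m+1}>0$ and put $a=\sqrt{\mathfrak z_l}/\tau_{l,m+1}$. Projecting $B_l^{1/2}(\tilde\theta_l-\tilde\theta_{m+1})$ on its direction of largest variance gives
$$\frac{ce^{-a^2/2}}{1+a}\le\mathbb P(|Z|>a)\le\mathbb P_0(T_{l,m+1}>\mathfrak z_l)\le\pi_m\le Ce^{-\rho_m^2/2}.$$
If $a<\rho_m$, taking logarithms proves the first bound in (3.3). If $a\ge\rho_m$ or $\tau_{l,m+1}=0$, it is immediate.

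For the second bound, let $j_0$ be the least integer with $\nu u_0^{j_0}\ge4$. If $l+j_0\le K$, apply the first bound with $m+1=l+j_0$. Then $\tau_{l,m+1}^2\ge\nu/4$ by (3.2), and (3.1) completes the argument. If $l+j_0>K$, the bound is trivial.

(b) For indicator weights, each $T_{lm}$ is stochastically smaller than $\chi_p^2$ under $\mathbb P_0$. For $m<K$,
$$\{\hat k=m\}\subset\bigcup_{l\le m}\{T_{l,m+1}>\mathfrak z_l\},\tag{4.1}$$
and therefore
$$\mathbb E_0\|\tilde\theta_k-\hat\theta_k\|_k^{2r}\le\sum_{l\le m<k}\Lambda_{mK}^r\,\mathbb E_0\,T_{mk}^r\mathbf 1\{T_{l,m+1}>\mathfrak z_l\}.\tag{4.2}$$
Splitting according to whether $T_{mk}\le\mathfrak z_l$ bounds each expectation by $C(1+\mathfrak z_l)^{r+p/2}e^{-\mathfrak z_l/2}$. Also $\sum_{m\ge l}\Lambda_{mK}^r\le Ce^{\rho_l^2/2}$. For the choice (3.4), the right side of (4.2) is then at most
$$C(1+A)^{r+p/2}\sum_l(2+\rho_l)^{2r+p-A/2}.$$
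By (3.1), this tends to zero as $A\to\infty$, uniformly in $K$.

For the converse, let $j=\lceil\log_{u_0}(2+\rho_l^2)\rceil$. If $l+j>K$, then $\rho_l^2\le2rj\log u$ and the claim is trivial. Otherwise apply (3.3) with $m+1=l+j$, using $\tau_{l,m+1}^2\ge1-u_0^{-j}\ge1-(2+\rho_l^2)^{-1}$ and $\rho_l^2-2rj\log u\le\rho_m^2\le\rho_l^2$. ∎

### 4.2 Proofs of the propagation bounds

*Proof of Theorem 3.2.* Put $b=\sqrt\Delta$ and $U_{lm}=B_l^{1/2}(D_l-D_m)\xi/\tau_{lm}$, with $U_{lm}=0$ if $\tau_{lm}=0$. For $l<m\le k$,
$$\sqrt{T_{lm}}\le\tau_{lm}(\|U_{lm}\|+b).\tag{4.3}$$

*Step 1: a single test.* By (H3), each $U=U_{lm}$ satisfies $\mathbb Ee^{v^\top U}\le e^{\kappa\|v\|^2/2}$. As in [4], take an independent $G\sim\mathcal N(0,I_p)$. For $0\le s<1$,
$$\mathbb Ee^{s\|U\|^2/(2\kappa)}=\mathbb Ee^{\sqrt{s/\kappa}\,G^\top U}\le\mathbb Ee^{s\|G\|^2/2}=(1-s)^{-p/2}.$$
Markov's inequality with $s=t^2/(\kappa+t^2)$ gives, for $t\ge0$,
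$$\mathbb P(\|U\|>t)\le C(1+t)^pe^{-t^2/(2\kappa)}\le C'e^{-t^2/(4\kappa)}.\tag{4.4}$$

*Step 2: stopping at a given scale.* Fix $m<k$ and write $\rho=\rho_m$. We claim that
$$\mathbb P(\hat k=m)\le C(1+\rho)^{p+2+1/\kappa}e^{-(\rho-b)_+^2/(2\kappa)}.\tag{4.5}$$
We may assume $b<\rho$. Tests with $\tau_{l,m+1}=0$ never reject and are omitted. For the others put $a_l=\sqrt{\mathfrak z_l}/\tau_{l,m+1}$. By (4.1) and (4.3),
$$\mathbb P(\hat k=m)\le\sum_{l\le m}\mathbb P(\|U_{l,m+1}\|>a_l-b).\tag{4.6}$$
By (3.2) and (3.3), with $y=2\log(1+\rho)+C$,
$$a_l^2\ge\rho^2-y,\qquad a_l^2\ge c(K-l)-C.\tag{4.7}$$

The first inequality implies $(a_l-b)_+^2\ge(\rho-b)^2-y$. This is clear for $a_l\ge\rho$, and for $a_l<\rho$ it holds because $t^2-(t-b)_+^2$ is nondecreasing on $[0,\infty)$. Apply (4.4) at $t=((\rho-b)^2-y)_+^{1/2}\le\rho$, using the trivial bound if $t=0$. Each term of (4.6) is then at most
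$$C(1+\rho)^{p+1/\kappa}e^{-(\rho-b)^2/(2\kappa)}.$$

By (4.7), at most $C(1+\rho)^2$ indices have $a_l\le4\rho$. For the remaining ones $a_l-b\ge3a_l/4$, so (4.4) bounds the term by $Ce^{-a_l^2/(8\kappa)}\le Ce^{-\rho^2/\kappa}e^{-a_l^2/(16\kappa)}$. By (4.7) again, these terms sum to at most $Ce^{-\rho^2/\kappa}$. This proves (4.5).

*Step 3: the loss.* Let $U=U_{mk}$. By (4.3) and (3.2), $\|\tilde\theta_k-\tilde\theta_m\|_k\le2\Lambda_{mk}^{1/2}(\|U\|+b)$. Furthermore,
$$\mathbb E(\|U\|+b)^q\mathbf 1\{\hat k=m\}\le(2\rho+b)^q\,\mathbb P(\hat k=m)+(1+b)^q\,\mathbb E(1+\|U\|)^q\mathbf 1\{\|U\|>2\rho\}.\tag{4.8}$$
Integrating the tail (4.4) bounds the last expectation by $Ce^{-\rho^2/(2\kappa)}$. Insert (4.5) and sum over $m<k$. ∎

*Proof of Proposition 3.8.* We use the Fuk–Nagaev inequality of Einmahl and Li [3, Section 3]. Let $S=\sum\zeta_i$ be a sum of independent centered vectors, let $v=\|\operatorname{Var}S\|_{\rm op}$, and let $\gamma>2$. Then for $\varepsilon,t>0$,
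$$\mathbb P(\|S\|\ge2\mathbb E\|S\|+t)\le e^{-t^2/((2+\varepsilon)v)}+C_{\varepsilon,\gamma}\,t^{-\gamma}\sum\mathbb E\|\zeta_i\|^\gamma.$$

Write $U_{lm}=\sum_ic_i\xi_i/\sigma_i$, so that $\sum c_ic_i^\top\preceq I_p$. For $j\ge l$, every column of $B_l^{1/2}D_j\Sigma^{1/2}$ has norm at most $\sqrt\eta$. Since $\tau_{lm}^2\ge1-u_0^{-1}$, we get $\|c_i\|^2\le C\eta$ and $\sum\|c_i\|^\gamma\le C\eta^{\gamma/2-1}$. Also $v\le\kappa_0$ and $\mathbb E\|U_{lm}\|\le\sqrt{p\kappa_0}$. Choosing $\varepsilon$ with $(2+\varepsilon)\kappa_0<2\kappa$ yields
$$\mathbb P(\|U_{lm}\|>t)\le Ce^{-t^2/(2\kappa)}+C\eta^{\gamma/2-1}(1+t)^{-\gamma},\qquad t\ge0.$$

Use this in place of (4.4). The new term adds at most $CK\eta^{\gamma/2-1}$ to (4.6). Since $\gamma>q$, it adds at most $C\eta^{\gamma/2-1}$ to the last expectation in (4.8). We conclude using $\rho_m\le\rho_1$ and $\sum_m\Lambda_{mk}^{q/2}\le C\Lambda_{1k}^{q/2}$. ∎

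### 4.3 Proofs of the sharpness results

*Proof of Theorem 3.4.* Write $\Lambda=\Lambda_{lk}$ and choose $\vartheta$ with $B_k\vartheta=\Lambda B_l\vartheta$ and $\|\vartheta\|_l=1$. Then $e=\Sigma^{-1/2}\mathcal W_l\boldsymbol\Psi^\top\vartheta$ is a unit vector. Condition (3.8) applies to $P=\mathcal N(a\Sigma^{1/2}e,\Sigma)$. Under $P$,
$$\zeta:=\vartheta^\top B_l\tilde\theta_l=e^\top\Sigma^{-1/2}Y\sim\mathcal N(a,1),\qquad\zeta':=\vartheta^\top B_l\tilde\theta_k\sim\mathcal N(a/\Lambda,1/\Lambda).$$
Put $c_0=(1-(1+\varepsilon)^{-q})/3$ and choose $M$ with $\mathbb P(|Z|>M)\le c_0$. By Markov's inequality, the event
$$E=\{\|\check\theta-\tilde\theta_l\|_l\le(1+\varepsilon)R,\ \ |\zeta-a|\le M,\ \ |\zeta'-a/\Lambda|\le M\}$$
has $P(E)\ge c_0$. On $E$, by the Cauchy–Schwarz inequality and the choice of $a$,
$$\Lambda^{-1/2}\|\check\theta-\tilde\theta_k\|_k\ge\vartheta^\top B_l(\check\theta-\tilde\theta_k)\ge\zeta-\zeta'-(1+\varepsilon)R\ge1.$$

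Let $b=\min(a,\sqrt\Delta)$. Let $\Pi$ be the projector $ee^\top$, or $\mathcal W_l$ for the diagonal version; in both cases $\Pi e=e$. Define
$$Q=\mathcal N\big(b\Sigma^{1/2}e,\ \Sigma^{1/2}(I+(\kappa-1)\Pi)\Sigma^{1/2}\big).$$
With $N=\operatorname{rank}\Pi$,
$$\frac{dQ}{dP}=\kappa^{-N/2}\exp\Big\{\frac{(\zeta-a)^2}{2}-\frac{(\zeta-b)^2}{2\kappa}+\frac{\kappa-1}{2\kappa}\|(\Pi-ee^\top)\Sigma^{-1/2}Y\|^2\Big\}.$$
On $E$ this is at least $\kappa^{-N/2}\exp\{-(a-b+M)^2/(2\kappa)\}$. The risk under $Q$ is at least $\Lambda^{q/2}Q(E)$, which proves both versions. ∎

*Proof of Proposition 3.6.* We first evaluate (4.2) more precisely. For $l\le m<k$ put $j=m+1-l$ and
$$Z=\frac{\sqrt{N_l}(\tilde\theta_l-\tilde\theta_{m+1})}{\sqrt{1-2^{-j}}},\qquad V=\sqrt{N_m}(\tilde\theta_m-\tilde\theta_k).$$
Under $\mathbb P_0$, $Z$ is standard normal and $\operatorname{Var}V\le1$. The covariance of $\tilde\theta_l-\tilde\theta_{m+1}$ and $\tilde\theta_m-\tilde\theta_k$ is $1/(2N_m)$, so $0\le\operatorname{Cov}(Z,V)\le2^{-j/2}$. Hence $\mathbb E_0(|V|^{2r}\mid Z)\le C(1+2^{-j}Z^2)^r$.

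Suppose $\mathfrak z_l\ge1$ and put $y_j=2^{-j}\mathfrak z_l$. The event $T_{l,m+1}>\mathfrak z_l$ implies $Z^2>\mathfrak z_l+y_j$. Integrating the normal tail gives
$$\mathbb E_0\,T_{mk}^r\mathbf 1\{T_{l,m+1}>\mathfrak z_l\}\le C(1+y_j)^r\,\mathfrak z_l^{-1/2}e^{-(\mathfrak z_l+y_j)/2}.$$
Now $\Lambda_{mK}=2^{K-l+1}y_j/\mathfrak z_l$, and the dyadic sum $\sum_jy_j^r(1+y_j)^re^{-y_j/2}$ is bounded uniformly in $\mathfrak z_l$. Thus (4.2) is at most $C_1\sum_l2^{r(K-l)}\mathfrak z_l^{-r-1/2}e^{-\mathfrak z_l/2}$. Define $\mathfrak z_l$ by
$$2^{r(K-l)}\mathfrak z_l^{-r-1/2}e^{-\mathfrak z_l/2}=c_1/K,\qquad c_1=\min\{1/2,\ \alpha C(1,r)/C_1\}.\tag{4.9}$$
Then $\mathfrak z_l\ge1$, (PC) holds, and $\mathfrak z_l\asymp K$ for $l\le K/2$.

Let $\kappa\ge\kappa_c:=2r/q$. Apply Lemma 4.1 with $s=q/2$ to $Y/\sqrt\kappa$ and the critical values $\mathfrak z_l/\kappa$. This gives
$$\mathbb E\|\tilde\theta_K-\hat\theta\|_K^q\ge c\sum_{m\le K-2}2^{r(K-m)/\kappa_c}\,\mathbb P(\hat k\le m).$$
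Keep the terms $m=l+j-1$ with $j=\lceil\log_2K\rceil$ and $l\le K/2$. Since $2^{-j}\mathfrak z_l$ is bounded,
$$\mathbb P(\hat k\le m)\ge\mathbb P\big(\kappa_c(1-2^{-j})Z^2>\mathfrak z_l\big)\ge cK^{-1/2}e^{-\mathfrak z_l/(2\kappa_c)}.$$
By (4.9), $2^{r(K-m)}e^{-\mathfrak z_l/2}\asymp K^{-1/2}$. Each of the $\lfloor K/2\rfloor$ retained terms is therefore at least $cK^{-1/2-q/(4r)}$. ∎

*Proof of Proposition 3.7.* Take $\Psi_i=1$ and split the sample into $K$ blocks of sizes $n_l\ge2^l$, with means $\bar Y_l$. At scale $k$, give each point of block $1$ the weight $2/n_1$, each point of block $l\in\{2,\dots,k\}$ the weight $2^{l-1}/n_l$, and all other points the weight zero. Then
$$B_k=2^k,\qquad\tilde\theta_1=\bar Y_1,\qquad\tilde\theta_k=(\tilde\theta_{k-1}+\bar Y_k)/2,$$
and $\boldsymbol\Sigma_K\succ0$.

Fix $t>0$ and integers $J\ge1$, $H\ge0$, $G\ge2$. Put $K=(J+1)G+H$, $\varsigma^2=2^{-(J+1)G}$, and $n_{jG}=1/(4\varsigma^2)$ for $j\le J$. Under $\mathbb P_0$, $\bar Y_{jG}=2\varsigma Z_j$ with independent standard normal $Z_j$. For the moment set all other $n_l=\infty$, meaning $\bar Y_l=0$. Choose $\mathfrak z_1=2\varsigma^2t^2$, $\mathfrak z_{JG}=0$, and all other $\mathfrak z_l=\infty$.

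We have $\tilde\theta_m=0$ for $m<G$ and $\tilde\theta_{jG}=\varsigma Z_j'$, where $Z_j'=\sum_{i\le j}2^{-G(j-i)}Z_i$. At all other steps the estimator is halved. If $j$ is the first index with $|Z'_j|>t$, then $\hat k=jG-1$. If there is no such index, then $\hat k=JG$ almost surely. With $Z_*=\max_j|Z'_j|$, for all $k\le K$ and $j\le J$,
$$B_k\tilde\theta_k^2\le2^{-G}Z_*^2,\qquad B_K\tilde\theta_{jG-1}^2\le2^H4^{1-G}Z_*^2,\qquad B_K\tilde\theta_{JG}^2=2^H(Z_J')^2.$$
Hence, as $G\to\infty$, both $\max_k\|\tilde\theta_k-\hat\theta_k\|_k$ and $\|\tilde\theta_K-\hat\theta\|_K$ converge almost surely to
$$W=2^{H/2}|Z_J|\,\mathbf 1\{\max_{j\le J}|Z_j|\le t\}.$$
All moments converge by domination. Under variance $1-\delta$ the same holds with $Z_j$ replaced by $\sqrt{1-\delta}\,Z_j$.

Let $\pi=\mathbb P(|Z|\le t)$ and $\pi_\delta=\mathbb P(\sqrt{1-\delta}|Z|\le t)$. Since $(1-\pi_\delta)/(1-\pi)\to0$ as $t\to\infty$, we can fix $t$ with $\pi_\delta>\pi^{q/(2r)}$. For large $J$, let $H$ be the largest integer with $(2^Ht^2)^r\pi^J\le\alpha C(1,r)/2$. Then $\mathbb E_0W^{2r}\le\alpha C(1,r)/2$. Under variance $1-\delta$, with constants independent of $J$,
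$$\mathbb EW^q=c\,2^{Hq/2}\pi_\delta^J\ge c'\big(\pi_\delta\pi^{-q/(2r)}\big)^J\to\infty.$$

Choose $J$ and then $G$ large, so that (PC) holds strictly and the risk is as large as desired. Finally, replace the infinite $n_l$ and $\mathfrak z_l$ by large finite numbers. Almost surely no test statistic equals its finite threshold in the limiting problem, so both properties persist by dominated convergence. ∎
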